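\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\paradot#1{\par\vspace{1ex}\noindent{\bf\boldmath #1.}}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\par\end{quote}\vskip 1ex}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathbb N}
\newcommand{\KM}{K\!M}
\newcommand{\Ms}{\mathbf M}
\newcommand{\pre}{\sqsubseteq}

\begin{document}
\title{\bf A Short Proof of the Lattimore--Hutter Bound in Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lattimore and Hutter bound the loss of the simplest classifier that
fits the training data, with one training sequence serving all problems
of all sizes. We prove their bound by a single union bound over a
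prefix-free set, without frequency coding or entropy inequalities. The
proof covers every Martin-L\"of random training sequence. A rounding
step gives a sequence that stays within one of the prescribed number of
training points, and for which the bound has no additive constant. The
original theorem also asserts that a sequence with bounded deviation
can be incompressible. We show that this clause is false. The loss
bound does not need it.
\end{abstract}

\begin{keywords}
Transductive learning; Solomonoff prior; Occam's razor; hitting sets.
\end{keywords}

\tableofcontents

\section{Introduction}

Averaged uniformly over all labellings, every classifier has the same
error on unseen data \cite{Wol96}. Lattimore and Hutter \cite{LH11}
answered this No Free Lunch theorem with an algorithm that succeeds
whenever the labelling is compressible. Their main theorem bounds its
loss in terms of the complexities of the labels and the features. The
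training positions are fixed once, by an infinite binary sequence, and
the problem may be chosen afterwards.

Their proof starts from an incompressible training sequence and shows
that many errors would compress it. The sequence is rebuilt from an
auxiliary string, that string is coded by its frequencies, and the
saving is estimated by differentiating and integrating a difference of
entropies. We replace this by two observations.
\begin{enumerate}
\item The set of errors is the difference of two simple labellings, so
it has large weight under one fixed semimeasure.
\item The training set avoids the set of errors, whereas a random
training set meets every set whose weight is large for its size.
\end{enumerate}
The second is a variant of the Occam's razor argument of Blumer,
Ehrenfeucht, Haussler and Warmuth \cite{BEHW87}. Applying it to minimal
prefixes of error patterns handles all problems and all sizes at once.

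One clause of the original theorem cannot be proved, because the two
conditions it places on the training sequence contradict each other.
We drop incompressibility, which served there only as a means to the
loss bound, and prove everything else with better constants.

After fixing notation (Section 2), we recall the original statement
(Section 3). Section 4 contains the whole of the new proof, and
Section 5 compares it with earlier work. The appendix treats the false
clause and is not used in the proof.

\section{Preliminaries}

The setting is that of \cite{LH11}. Logarithms are to base $2$.

\paradot{Strings}
Let $\B=\{0,1\}$. A string $z\in\B^*$ has length $\ell(z)$ and contains
$\#1(z)$ ones. We write $z\pre w$ if $z$ is a prefix of the finite or
infinite string $w$, and $w_{1:n}$ for the first $n$ bits of $w$. The
bitwise exclusive or $u\oplus v$ has the length of the shorter
argument. A string $\chi$ {\it hits} $z$ if $\chi_i=z_i=1$ for some
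$i$, and otherwise {\it misses} $z$.

\paradot{Complexity}
Let $U$ be the reference universal monotone machine and $U(r)$ its
finite or infinite output on input $r\in\B^\infty$. With side
information $x$ on a spare tape, $U(r;x)$ is the output produced without
reading past $x$. This is how we read the convention of \cite{LH11} that
the tape holds $x$ with an unspecified continuation. Thus
\begin{equation}\label{mono}
x\pre w\quad\Longrightarrow\quad U(r;x)\pre U(r;w).
\end{equation}
Taking $r$ to be a sequence of fair coin tosses, put
\[
\Ms(x):=\Pr[x\pre U(r)],\qquad \Ms(y;x):=\Pr[y\pre U(r;x)],\qquad
\KM:=-\log\Ms .
\]

\paradot{Classification}
A problem consists of a list of features
$X=\{x_1,\dots,x_n\}\subseteq\B^k$ and a labelling $f:X\to\B$. With
$x:=x_1\cdots x_n$ and $y:=f(x_1)\cdots f(x_n)$, put $\KM(X):=\KM(x)$
and $\KM(f;X):=\KM(y;x)$. A sequence $\chi\in\B^\infty$ selects the
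training set $X_m:=\{x_i:\chi_i=1\}$ and leaves the test set
$X_u:=X-X_m$.

\begin{definition}[Algorithm and loss]
Among the labellings that agree with $f$ on $X_m$, the algorithm $A^*$
picks one, $\tilde f$, that minimises $\KM(\tilde f;X)$. Ties are broken
arbitrarily. Its number of errors is
$E:=|\{i:\tilde f(x_i)\ne f(x_i)\}|$, and its loss is
$L_{A^*}(f,X_m):=E/|X_u|$.
\end{definition}

\paradot{Randomness}
For $\theta\in(0,1)$, let $\mu$ be the law of independent bits that
equal $1$ with probability $\theta$, and let
$H(\theta):=-\theta\log\theta-(1-\theta)\log(1-\theta)$. A
{\it Martin-L\"of test} is a uniformly effectively open sequence of sets
$V_c\subseteq\B^\infty$, $c\in\N$, with $\mu(V_c)\le2^{-c}$. A sequence
is {\it Martin-L\"of random} if, for every test, it lies outside some
$V_c$ \cite{ML66}. When $\theta$ is not computable, tests may use it as
an oracle.

\section{The Lattimore--Hutter theorem}

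The main theorem of \cite{LH11}, the first in its Section 4, makes two
assertions for each $\theta\in(0,1)$. The first is that there are
$\chi\in\B^\infty$ and $c_1,c_2>0$ such that, for every $n$,
\begin{align}
|\#1(\chi_{1:n})-\theta n|&<c_1,\label{balance}\\
\KM(\chi_{1:n})&>nH(\theta)-c_2.\label{incomp}
\end{align}
The second is that, for this $\chi$ and a constant $c_3$, every problem
with $|X|=n$ has
\begin{equation}\label{loss}
L_{A^*}(f,X_m)<
\frac{2\KM(f;X)+\KM(X)+c_2+c_3}
{n(1-\theta-c_1/n)\log(1-\theta+c_1/n)^{-1}}.
\end{equation}
Whenever we use (\ref{loss}) it is understood that
$c_1<n\min\{\theta,1-\theta\}$, so that the factors of the denominator
are positive.

The first assertion has to be weakened.

\begin{proposition}\label{prop-false}
For no $\theta\in(0,1)$ and constants $c_1,c_2$ is there a sequence
satisfying both (\ref{balance}) and (\ref{incomp}) for all $n$.
\end{proposition}

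The reason is that (\ref{balance}) forbids most long blocks. The proof
is in the appendix.

\section{Classification by hitting sets}

It is easier to bound the number of errors than their proportion.

\begin{definition}[Good training sequence]
Let $c\ge0$. A sequence $\chi\in\B^\infty$ is {\it $c$-good} if for
every problem $(X,f)$, of any size,
\[
E\log(1-\theta)^{-1}\le 2\KM(f;X)+\KM(X)+c.
\]
\end{definition}

\begin{theorem}\label{main}
Let $\theta\in(0,1)$ be any real number.
\begin{enumerate}
\item A sequence drawn from $\mu$ is $c$-good with probability greater
than $1-2^{-c}$. Every Martin-L\"of random sequence is $c$-good for some
$c$.
\item There is a $0$-good sequence that satisfies (\ref{balance}) for
all $n$ with $c_1=1$.
\item If $\chi$ is $c$-good and satisfies (\ref{balance}) at $n=|X|$,
then the loss bound (\ref{loss}) holds whenever $c_2+c_3>c$.
\end{enumerate}
\end{theorem}

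We first explain how this relates to the original statement.
\begin{enumerate}
\item Parts 2 and 3 give that statement with only (\ref{incomp})
removed. We may take $c_1=1$, and $c_2,c_3$ may be any positive numbers.
If one instead reads the original as allowing $c_2$ to depend on $n$,
then (\ref{incomp}) is no restriction and all of it follows.
\item The sequences intended in \cite{LH11} are the Martin-L\"of random
ones. Parts 1 and 3 give (\ref{loss}) for each of them, with $c_2+c_3$
independent of the problem and its size. For these sequences $c_1$ is
$o(n)$ but not bounded.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{main}]
Let $r_1,r_2,r_3$ be independent sequences of fair coin tosses, and put
\[
W:=U(r_1),\qquad Z:=U(r_2;W)\oplus U(r_3;W),\qquad
\nu(z):=\Pr[z\pre Z].
\]
Consider any $\chi$ and any problem, and let $y,\tilde y$ be the label
strings of $f,\tilde f$. The error pattern $y\oplus\tilde y$ has $E$
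ones and is missed by $\chi$. The events $x\pre U(r_1)$,
$y\pre U(r_2;x)$ and $\tilde y\pre U(r_3;x)$ are independent, and by
(\ref{mono}) they together imply $y\oplus\tilde y\pre Z$. The choice of
$\tilde f$ gives $\Ms(\tilde y;x)\ge\Ms(y;x)$, so
\begin{equation}\label{weight}
\nu(y\oplus\tilde y)\ge\Ms(x)\Ms(y;x)^2=2^{-2\KM(f;X)-\KM(X)}.
\end{equation}

Fix $c\ge0$ and call $z\in\B^*$ {\it heavy} if
$\nu(z)>2^c(1-\theta)^{\#1(z)}$. Let $G$ be the set of heavy strings
with no heavy proper prefix. If $\chi$ hits every member of $G$, then it
hits every heavy string. In that case no error pattern is heavy, and
(\ref{weight}) shows that $\chi$ is $c$-good. The events $z\pre Z$ for
$z\in G$ are disjoint, so $\sum_{z\in G}\nu(z)\le1$ and therefore
\begin{equation}\label{sum}
\sum_{z\in G}(1-\theta)^{\#1(z)}<2^{-c}.
\end{equation}

{\it Part 1.} A sequence drawn from $\mu$ misses $z$ with probability
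$(1-\theta)^{\#1(z)}$. By (\ref{sum}), the set $V_c$ of sequences that
miss some heavy string has $\mu(V_c)<2^{-c}$. Running the machines
approximates $\nu$ from below, so the heavy strings can be enumerated
given $c$ and $\theta$. Hence $(V_c)_{c\in\N}$ is a Martin-L\"of test.

{\it Part 2.} Take $c=0$. By K\"onig's lemma it suffices to find, for
each $N$, a string $p\in\B^N$ that hits all $z\in G$ of length at most
$N$ and has $|p_1+\dots+p_n-\theta n|<1$ for all $n\le N$. For
$p\in[0,1]^N$ let
\[
\Phi(p):=\sum_{z\in G,\ \ell(z)\le N}\ \prod_{i:\,z_i=1}(1-p_i).
\]
Start at $p=(\theta,\dots,\theta)$, where $\Phi<1$ by (\ref{sum}). While
at least two coordinates are fractional, take the first two and vary
them within $[0,1]$ as $(p_i+t,\,p_j-t)$. Along this segment $\Phi$ is a
quadratic whose $t^2$ coefficient is at most $0$, so it is smallest at
an endpoint. Move there, which makes one of the two coordinates $0$ or
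$1$. If a single fractional coordinate remains at the end, raise it to
$1$.

No step increases $\Phi$, and at the end $\Phi$ counts the strings in
the sum that $p$ misses, so there are none. The sum $p_1+\dots+p_n$
stays equal to $\theta n$ until at most one of its terms is fractional.
After that only this term can change, and its net change is less than
$1$ in absolute value.

{\it Part 3.} Divide the inequality defining $c$-good by
$|X_u|\log(1-\theta)^{-1}$, and use $|X_u|>n(1-\theta-c_1/n)>0$ and
$\log(1-\theta)^{-1}>\log(1-\theta+c_1/n)^{-1}>0$.
\end{proof}

\section{Discussion}

\paradot{Summary}
For random training data, the bound follows from the product of three
probabilities in (\ref{weight}) and the union bound (\ref{sum}). These
replace four ingredients of \cite{LH11}: the cited complexity estimate
for random sequences, the reconstruction of $\chi$ from an auxiliary
string, the frequency code for that string, and the entropy lemma. No
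program is simulated on $U$, which is why no simulation constant
appears. Rounding is needed only to make $c_1$ a constant, which the
original choice of $\chi$ does not achieve.

\paradot{Earlier work}
We know of no proof of the uniform bound other than the argument in
\cite{LH11}. The closest short argument is the Occam's razor union
bound over hypotheses \cite{BEHW87}; see \cite[App.~B.2]{YLMS26} for a
recent account. It has transductive versions \cite{Vap82,BL03,DEM04} and
versions using Kolmogorov complexity \cite{LTV03,GFRW24}. In these the
problem is fixed before the sample is drawn. A further union bound over
problems, with weights $\Ms(x)\Ms(y;x)$, does not give (\ref{loss}),
since $\Ms$ is not summable over strings of all lengths. The usual
remedy weights the lengths too, and adds an unbounded term to the
numerator. Summing over minimal error patterns needs only one union
bound and adds no such term.

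The individual tools are known. Paying once for $x$ and once for each of
$y$ and $\tilde y$ is the idea of \cite{LH11}. Passing to minimal
prefixes is the device behind Ville's inequality \cite{Vil39} and the
Levin--Schnorr theorem (see \cite{LV08}). That a random set meets every
large, simply described set is the idea behind the effective immunity of
random sets (see \cite{BKK16}). The rounding in Part 2, including the
polynomial $\Phi$, is the pipage rounding of Ageev and Sviridenko
\cite{AS04}. We apply it from left to right, as in the pivotal sampling
of Deville and Till\'e \cite{DT98}; see also \cite{Sri01}. Our
contribution is the reduction of the theorem to (\ref{sum}), together
with the correction of its statement.

\paradot{Assumptions}
The only property of side information we used is (\ref{mono}), so any
encoding of $X$ will do, provided the same one is used in $\KM(X)$ and
$\KM(f;X)$. The only properties of $\tilde f$ we used are that it fits
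the training data and is no more complex than $f$. The term $\KM(X)$
pays for letting the features depend on $\chi$. If $X$ is fixed in
advance, we may take $W:=x$. Part 2 and the probability bound in Part 1
then hold for all labellings of that $X$ with this term deleted.

\appendix
\section{Technical proofs}

This appendix concerns condition (\ref{incomp}). We use the universality
of $U$ in its standard form \cite{LV08}: for each monotone machine
reading fair coin tosses there is a constant $a$ such that, for every
$w$, its output begins with $w$ with probability at most $2^a\Ms(w)$.
Put $\kappa:=|\log((1-\theta)/\theta)|$. For $w\in\B^n$ we have
$\mu(w)=\theta^{\#1(w)}(1-\theta)^{n-\#1(w)}$, and so
\begin{equation}\label{typical}
-\log\mu(w)\le nH(\theta)+\kappa\,|\#1(w)-\theta n|.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop-false}]
Suppose (\ref{balance}) holds for all $n$. Then every block of $b$
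consecutive bits of $\chi$ lies in
$D_b:=\{w\in\B^b:|\#1(w)-\theta b|<2c_1\}$. By (\ref{typical}),
\[
|D_b|\le\mu(D_b)\,2^{bH(\theta)+2\kappa c_1}.
\]
The central limit theorem gives $\mu(D_b)\to0$, so we can fix $b$ with
$\log|D_b|<bH(\theta)$. Universality, applied to a machine that prints
independent uniform elements of the finite set $D_b$, gives
$\KM(\chi_{1:jb})\le j\log|D_b|+a$ for all $j$. For large $j$ this
contradicts (\ref{incomp}).
\end{proof}

Conditions (\ref{balance}) and (\ref{incomp}) can still hold at a single
length, and the argument of \cite{LH11} uses them only at $n=|X|$. For
computable $\theta$, this implication also follows directly from
(\ref{weight}).

\begin{proposition}
Let $\theta$ be computable. If (\ref{balance}) and (\ref{incomp}) hold
at $n=|X|$, then (\ref{loss}) holds with $c_3=a+\kappa c_1$, where $a$
depends only on $\theta$ and $U$.
\end{proposition}

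\begin{proof}
Consider the machine that generates $Z$ and prints, in position $i$, a
$0$ if $Z_i=1$ and a fresh toss of a coin with bias $\theta$ if $Z_i=0$.
Since $\chi$ misses $y\oplus\tilde y$, universality gives
\[
2^a\Ms(\chi_{1:n})\ge\nu(y\oplus\tilde y)\,\mu(\chi_{1:n})\,(1-\theta)^{-E}.
\]
Taking logarithms and applying (\ref{weight}), (\ref{typical}),
(\ref{balance}) and (\ref{incomp}), we obtain
\[
E\log(1-\theta)^{-1}<2\KM(f;X)+\KM(X)+c_2+a+\kappa c_1.
\]
Now divide as in Part 3 of Theorem \ref{main}.
\end{proof}

\begin{small}
\begin{thebibliography}{BEHW87}

\bibitem[AS04]{AS04}
A.~A. Ageev and M.~I. Sviridenko.
Pipage rounding: a new method of constructing algorithms with proven
performance guarantee.
{\it Journal of Combinatorial Optimization}, 8:307--328, 2004.

\bibitem[BEHW87]{BEHW87}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor.
{\it Information Processing Letters}, 24:377--380, 1987.

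\bibitem[BKK16]{BKK16}
A.~A. Beros, M.~Khan, and B.~Kjos-Hanssen.
Effective bi-immunity and randomness.
arXiv:1610.08615, 2016.

\bibitem[BL03]{BL03}
A.~Blum and J.~Langford.
PAC-MDL bounds.
In {\it Proc.\ COLT}, 2003.

\bibitem[DEM04]{DEM04}
P.~Derbeko, R.~El-Yaniv, and R.~Meir.
Explicit learning curves for transduction and application to clustering
and compression algorithms.
{\it Journal of Artificial Intelligence Research}, 22:117--142, 2004.

\bibitem[DT98]{DT98}
J.-C. Deville and Y.~Till\'e.
Unequal probability sampling without replacement through a splitting
method.
{\it Biometrika}, 85:89--101, 1998.

\bibitem[GFRW24]{GFRW24}
M.~Goldblum, M.~Finzi, K.~Rowan, and A.~G. Wilson.
The no free lunch theorem, Kolmogorov complexity, and the role of
inductive biases in machine learning.
In {\it Proc.\ ICML}, 2024. arXiv:2304.05366.

\bibitem[LH11]{LH11}
T.~Lattimore and M.~Hutter.
No free lunch versus Occam's razor in supervised learning.
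arXiv:1111.3846, 2011.

\bibitem[LTV03]{LTV03}
M.~Li, J.~Tromp, and P.~Vit\'anyi.
Sharpening Occam's razor.
{\it Information Processing Letters}, 85, 2003. arXiv:cs/0201005.

\bibitem[LV08]{LV08}
M.~Li and P.~Vit\'anyi.
{\it An Introduction to Kolmogorov Complexity and Its Applications}.
Springer, 3rd edition, 2008.

\bibitem[ML66]{ML66}
P.~Martin-L\"of.
The definition of random sequences.
{\it Information and Control}, 9:602--619, 1966.

\bibitem[Sri01]{Sri01}
A.~Srinivasan.
Distributions on level-sets with applications to approximation
algorithms.
In {\it Proc.\ FOCS}, 2001.

\bibitem[Vap82]{Vap82}
V.~Vapnik.
{\it Estimation of Dependences Based on Empirical Data}.
Springer, 1982.

\bibitem[Vil39]{Vil39}
J.~Ville.
{\it \'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\bibitem[Wol96]{Wol96}
D.~H. Wolpert.
The lack of a priori distinctions between learning algorithms.
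{\it Neural Computation}, 8:1341--1390, 1996.

\bibitem[YLMS26]{YLMS26}
C.~Yang, Z.~Li, D.~McAllester, and N.~Srebro.
Recursive language models generalize out of domain.
arXiv:2609.20831, 2026.

\end{thebibliography}
\end{small}

\end{document}
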